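# Tracy–Widom Edge of the Critical Ising Ensemble in Four and More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest eigenvalues of the symmetric matrix read off from an $L\times L$ planar slice of the nearest-neighbor Ising ferromagnet on $\mathbb Z^d$, in infinite volume and zero field. We prove that they have GOE Tracy–Widom fluctuations at the critical point for every $d\ge4$, and above the critical temperature for every $d\ge2$. The center and scale are fixed by the two-point function alone, through the Vector Dyson Equation. More generally, for $T\ge T_c$, this equation gives the limit of the largest eigenvalue whenever correlations decay with an exponent larger than one, while the norm diverges if they are not summable along a line. Finally, under a scaling hypothesis with small anomalous dimension, expected but not proved for $d=3$, we show that the edge is finite but not of square-root type. The proofs combine an exact extraction of a Wigner matrix from the Gibbs measure with ferromagnetic correlation inequalities.

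## I. Introduction

Universality has two meanings in statistical physics. At a critical point, long-range correlations produce laws that depend on the dimension and symmetry of the system. In random matrix theory, large spectra obey laws, such as the Tracy–Widom distribution [1], that ignore the distribution of the entries. The two meet when a critical configuration is itself read as a matrix, and one may ask which of them governs the largest eigenvalues.

Önder, Saberi and Moessner [2], following Refs. [3,4], proposed to study a lattice model in any dimension through the spectrum of a planar slice. They computed moments in a Wick approximation, used the Vector Dyson Equation as a heuristic at criticality, and introduced a norm of the variance profile as a diagnostic of the spectral edge. Their analysis leaves open where the edge lies, whether higher cumulants move it, and how the extreme eigenvalues fluctuate.

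We answer these questions for the Ising ferromagnet at $T\ge T_c$ when $d\geq4$, and at $T>T_c$ when $d=2,3$. The extreme eigenvalues are Tracy–Widom distributed about the edge of the Vector Dyson Equation. Higher cumulants have no effect, even on the scale $L^{-2/3}$. We also identify a mechanism, condensation in the zero-momentum mode, that destroys the square-root edge when the anomalous dimension is small. Its application to the critical model in $d=3$ is conditional.

Limiting densities for stationary entries are known in wide generality [5–7], and power-law covariances were analyzed in Ref. [8]. Edge universality has required much more.

- Alt, Erdős, Krüger and Schröder [9], building on Ref. [10], assume mixing with a decay exponent above 12 and bounds on cumulants of all orders.
- The later work [11] also requires summable cumulants of all orders.
- For Gaussian entries, Adhikari and Che [12] allow any decay exponent above 2.

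Our only quantitative input is a bound $r^{-2}$ on the two-point function. This is the infrared bound in $d=4$, and it is not summable over the slice. We know of no earlier Tracy–Widom theorem for a matrix sampled from a short-range model at its critical point.

The proof has two ingredients. First, the Ising configuration is exactly a noisy copy of another spin field. The matrix is therefore a Wigner matrix plus a strongly correlated remainder. This is a discrete relative of the reverse heat flow of Ref. [13], and we prove it by a standard polymer induction [14]. Edge universality for deformed Wigner matrices [9,15] then reduces the problem to global information on the remainder. Second, the remainder inherits Newman's Gaussian inequality [16] and a Poincaré-type inequality, which supply that information.

Section II defines the ensemble and states the results. Section III establishes the two ingredients. Section IV analyzes the Vector Dyson Equation near its edge, Section V develops the moment method, and Section VI proves the Tracy–Widom law.

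## II. Definitions and Scope

Let $\sigma$ be the nearest-neighbor Ising ferromagnet on $\mathbb Z^d$, $d\ge2$, in zero field at inverse temperature $\beta\le\beta_c$. We use the infinite-volume state rather than the torus of Ref. [2]. Write $\sigma_{xy}$ for the spin at $(x,y,0,\dots,0)$, and set

$$M_{xy}=\frac{\sigma_{xy}+\sigma_{yx}}{\sqrt{2L}},\qquad 1\le x,y\le L. \tag{II.1}$$

The eigenvalues of $M$ are $\lambda_1\ge\dots\ge\lambda_L$. The correlation function of the slice and its row susceptibility are

$$G(x,y)=\langle\sigma_{00}\sigma_{xy}\rangle,\qquad \chi=\sum_{x\in\mathbb Z}G(x,0).$$

The kernel $G$ is nonnegative, positive definite, and invariant under reflections and under $x\leftrightarrow y$. We consider the decay condition

$$G(x,y)\le C(1+|x|+|y|)^{-\alpha}. \tag{D$_\alpha$}$$

It holds for every $\alpha$ if $\beta<\beta_c$ [17], and with $\alpha=d-2$ if $d\geq3$ and $\beta=\beta_c$ [18]. Throughout, $C$ and $c$ denote positive constants independent of $L$.

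### A. The spectral edge

Assume (D$_\alpha$) with $\alpha>1$. For $f\in\ell^1(\mathbb Z)$ put

$$(Gf)(x)=\sum_yG(x,y)f(y),\qquad \hat f(p)=\sum_xf(x)e^{ipx}.$$

Positive definiteness of $G$ shows that $\|Gf\|_1\le\chi\|f\|_1$, and that $\hat f\ge0$ implies $\widehat{Gf}\ge0$. With $\delta$ the unit mass at $0$, define nonnegative sequences by

$$u_0=\delta,\qquad u_{n+1}=\sum_{j+k=n}(Gu_j)*u_k. \tag{II.2}$$

This is the moment recursion of an operator-valued semicircular element [19]. Hence $\hat u_n(p)$ is the $2n$-th moment of a symmetric probability measure $\mu_p$. Put

$$\mu=\int_{-\pi}^{\pi}\mu_p\,\frac{dp}{2\pi},\qquad \Sigma=\max\operatorname{supp}\mu .$$

The $2n$-th moment of $\mu$ is $u_n(0)$. The Stieltjes transform $\hat g_z(p)=\int(z-\lambda)^{-1}d\mu_p(\lambda)$ solves the Vector Dyson Equation

$$1/\hat g_z(p)=z-\widehat{Gg_z}(p). \tag{II.3}$$

**Definition.** The edge is *regular* if $\hat g_z(0)$ stays bounded as $z\downarrow\Sigma$. Otherwise it is *condensed*.

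### B. Results

**Theorem 1.** *Let $d\ge2$ and $\beta\le\beta_c$.*

*(a) Assume (D$_\alpha$) for some $\alpha>1$. Then the empirical spectral distribution of $M$ converges to $\mu$, and $\lambda_1$ and $\|M\|$ converge to $\Sigma$, all in probability. Moreover $\sqrt\chi\le\Sigma\le2\sqrt\chi$, and*

$$\Sigma=\inf_h\ \max_p\big[\,1/\hat h(p)+\widehat{Gh}(p)\big], \tag{II.4}$$

*where $h$ ranges over even sequences in $\ell^1$ with $\hat h>0$.*

*(b) If $\chi=\infty$, then $\|M\|\to\infty$ in probability.*

The quantity $2\sqrt\chi$ is the diagnostic scale of Ref. [2]. It is thus correct within a factor of two, and Eq. (II.4) gives the exact value. In $d=2$, the known near-critical behavior of $G$ [20] gives $\chi\asymp(\beta_c-\beta)^{-3/4}$, so $\Sigma\asymp(\beta_c-\beta)^{-3/8}$.

Our main result concerns the fluctuations.

**Theorem 2.** *Let $d\ge4$ and $\beta\le\beta_c$, or let $d\in\{2,3\}$ and $\beta<\beta_c$. Then the edge is regular, and near $\Sigma$ the measure $\mu$ has a density satisfying*

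$$\rho(\Sigma-s)\sim\pi^{-1}\gamma^{3/2}\sqrt s\qquad(s\downarrow0)$$

*for some $\gamma>0$. For every fixed $k$, the vector*

$$\big(\gamma L^{2/3}(\lambda_j-\Sigma)\big)_{j\le k}$$

*converges in law to the same limit as the rescaled $k$ largest eigenvalues of the GOE. In particular, $\gamma L^{2/3}(\lambda_1-\Sigma)$ converges to the GOE Tracy–Widom distribution.*

A finite edge need not be regular. To state this, let $S$ be the Fourier transform of $G$ on $[-\pi,\pi]^2$. Then $S/L$ is the variance profile of Ref. [2].

**Theorem 3.** *Assume (D$_\alpha$) for some $\alpha>1$. Suppose that $S$ is continuous off the origin, nonincreasing in each $|p_j|$, and satisfies*

$$c_-|\mathbf p|^{\eta-1}\le S(\mathbf p)\le c_+|\mathbf p|^{\eta-1},\qquad 0<\eta\le\frac{c_-}{6c_+}. \tag{II.5}$$

*Then the edge is condensed, and $\int(\Sigma-\lambda)^{-2}d\mu<\infty$. In particular $\mu([\Sigma-s,\Sigma])=o(s^2)$, so there is no square-root edge.*

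The monotonicity is a consequence of reflection positivity [21]. The bounds (II.5) are the usual scaling form for a critical slice in $d=3$, with anomalous dimension $\eta$. They are not proved for the Ising model. The bootstrap value $\eta\approx0.036$ [22] would allow any ratio $c_+/c_-\le4.5$. For comparison, the lattice power law $(4-2\cos p_1-2\cos p_2)^{(\eta-1)/2}$ has ratio at most $\pi/2$.

## III. Structure of the Ising Ensemble

### A. A hidden Wigner matrix

**Lemma 1.** *There is $\theta=\theta(d,\beta)\in(0,1/2)$ with the following property. On every square $\Lambda=\{1,\dots,L\}^2$ of the slice, $\sigma$ has the law of $(\tau_v\xi_v)_{v\in\Lambda}$. Here $\tau$ is a $\pm1$-valued field, and the $\xi_v$ are independent signs, independent of $\tau$, with $\mathbb P(\xi_v=-1)=\theta$.*

*Proof.* Condition on all spins outside $\Lambda$, and let $P$ be the resulting law. It suffices to treat $P$ and then average. Let $F_v$ flip the spin at $v$. The noise acts on measures by $\prod_v(1-\theta+\theta F_v)$. Its inverse $\prod_v(1-\theta-\theta F_v)/(1-2\theta)$ preserves total mass, so we need only show that it maps $P$ to a positive measure.

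Fix a configuration $s$, let $s^B$ be $s$ flipped on $B$, and put $\kappa=\theta/(1-\theta)$. The value of the inverted measure at $s$ is a positive multiple of $\Xi(\Lambda)$, where

$$\Xi(U)=\sum_{B\subset U}w(B),\qquad w(B)=(-\kappa)^{|B|}\frac{P(s^B)}{P(s)} .$$

The weight $w$ factorizes over the connected components of $B$, and $|w(B)|\le(\kappa e^{4d\beta})^{|B|}$.

We show by induction on $|U|$ that $\Xi(U)\ge\frac12\Xi(U\setminus v)>0$ for $v\in U$. Splitting off the component of $v$ gives

$$\Xi(U)=\Xi(U\setminus v)+\sum_{B\ni v}w(B)\,\Xi(U\setminus\bar B).$$

Here $B\subset U$ is connected, and $\bar B$ is $B$ together with its neighbors in the plane. By induction, $\Xi(U\setminus\bar B)\le2^{5|B|}\Xi(U\setminus v)$. At most $16^n$ connected sets of size $n$ contain $v$. If $512\kappa e^{4d\beta}\le1/3$, the sum is therefore at most $\frac12\Xi(U\setminus v)$ in modulus. ∎

Put $\varrho=1-2\theta$, $t=1-\varrho^2$ and $a=\varrho\tau$. Let $A$ be the matrix (II.1) built from $a$ in place of $\sigma$. Then

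$$M=A+W. \tag{III.1}$$

Conditionally on $\tau$, the entries of $W$ are independent up to symmetry, centered, and bounded by $CL^{-1/2}$. Their variances are exactly $t(1+\delta_{xy})/L$.

If a monomial $m$ has degree $n$, and $U$ is the set of sites that occur in it an odd number of times, then

$$\mathbb E\,m(a)=\varrho^{\,n-|U|}\langle\sigma_U\rangle,\qquad \sigma_U=\prod_{v\in U}\sigma_v. \tag{III.2}$$

In particular, $a$ has covariance $G_t=G-t\delta_{(0,0)}$. This kernel is again nonnegative, positive definite and symmetric, and it has the same decay as $G$. We write $\mu^t$ and $\Sigma_t$ for its measure and its edge. Equation (III.2) also covers $a=\sigma$, with $\varrho=1$ and $t=0$.

### B. Correlation inequalities

**Lemma 2.** *Let $a$ be $\sigma$ or $\varrho\tau$, and let $P$ be a polynomial with nonnegative coefficients.*

*(a) $0\le\mathbb EP(a)\le\mathbb EP(a')$, where $a'$ is centered Gaussian with covariance $G_t$.*

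*(b) $\operatorname{Var}P(a)\le\sum_{v,w}G_t(v-w)\,\mathbb E[\partial_vP(a)\,\partial_wP(a)]$.*

*(c) If the sets $\{v_k,w_k\}$ are disjoint, then $\mathbb E\prod_ka_{v_k}a_{w_k}\ge\prod_kG_t(v_k-w_k)$.*

*Proof.* Part (c) and the lower bound in (a) follow from Eq. (III.2) and Griffiths' inequalities.

For the rest we use the switching lemma [23], in finite volume with free boundary conditions, and pass to the limit. For $U\subset V$ with $|V|$ even, it states that

$$\langle\sigma_U\rangle\langle\sigma_{V\setminus U}\rangle=\langle\sigma_V\rangle\,\mathbf P^V(\mathcal F_U).$$

Here $\mathbf P^V$ is the law of the sum of two independent random currents with sources $V$ and $\emptyset$. The event $\mathcal F_U$ says that every cluster meets $U$ in an even number of points. Thus $\mathcal F_V$ always holds, and $\mathcal F_{\{v,w\}}$ says that $v$ and $w$ are connected.

Each $v\in V$ is connected to some other $w\in V$. A union bound and iteration give Newman's inequality: $\langle\sigma_V\rangle$ is at most its Wick sum. In a general monomial, pair repeated sites with each other, which gives factors $\varrho^2=G_t(0,0)$. All other Wick terms are nonnegative, so (a) follows.

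If $\mathcal F_U$ fails, some point of $U$ is connected to a point of $U'=V\setminus U$. Hence

$$\langle\sigma_U\sigma_{U'}\rangle-\langle\sigma_U\rangle\langle\sigma_{U'}\rangle\le\sum_{v\in U,\,w\in U'}\langle\sigma_v\sigma_w\rangle\langle\sigma_{V\setminus\{v,w\}}\rangle .$$

By Eq. (III.2), this proves the bilinear form of (b) for two monomials with no common variable. If the monomials $m,m'$ share $a_v$, then

$$\operatorname{Cov}(m,m')\le\mathbb E[mm']\le G_t(0,0)\,\mathbb E[\partial_vm\,\partial_vm'].$$

Summing over pairs of monomials proves (b). ∎

## IV. The Vector Dyson Equation at the Edge

We assume (D$_\alpha$) with $\alpha>1$. Lemmas 3 and 4 apply equally to $G$ and to $G_t$.

### A. Outside the spectrum

**Lemma 3.** *We have $\|u_n\|_1\le\Sigma^{2n}$ and $\sqrt\chi\le\Sigma\le2\sqrt\chi$, and Eq. (II.4) holds.*

*Proof.* By Eq. (II.2), $\|u_n\|_1$ is at most $\chi^n$ times the $n$-th Catalan number. So every $\mu_p$ is supported in $[-2\sqrt\chi,2\sqrt\chi]$. Its moments are continuous in $p$, so $\mu_p$ is weakly continuous and $\operatorname{supp}\mu_p\subset\operatorname{supp}\mu$. Hence $\|u_n\|_1=\hat u_n(0)\le\Sigma^{2n}$. The case $n=1$ gives $\chi\le\Sigma^2$.

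For $z>\Sigma$ it follows that $g_z=\sum_nz^{-2n-1}u_n$ is a nonnegative element of $\ell^1$, with

$$zg_z=\delta+(Gg_z)*g_z.$$

Taking $h=g_z$ shows that the infimum in Eq. (II.4) is at most $\Sigma$.

Conversely, suppose that $1/\hat h+\widehat{Gh}\le z$. The partial sums $V_N=\sum_{n\le N}z^{-2n-1}u_n$ satisfy $z\hat V_{N+1}\le1+\widehat{GV_N}\,\hat V_N$. By induction $\hat V_N\le\hat h$. The moment series of $\mu$ therefore converges at $z$, and $\Sigma\le z$. ∎

Fix $z>\Sigma$ and write $g=g_z$. Put $\phi=\delta-G\,\partial_zg$, so that $\phi\ge0$ and $\hat\phi\ge1$. Differentiating Eq. (II.3) gives

$$-\partial_z\hat g=\hat g^{\,2}\hat\phi,\qquad \phi=\delta+G(g*g*\phi). \tag{IV.1}$$

**Lemma 4.** *Fix $z>\Sigma$, and let $\varepsilon$ be small enough. Let $G'\ge0$ be a kernel with $\sup_y\sum_xG'(x,y)\le\varepsilon$. Let $v_n,r_n\ge0$ be sequences with $v_0\leq\delta$, with $\sum_{n<N}z^{-2n-2}\|r_n\|_1\le\varepsilon$, and with*

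$$v_{n+1}\le\sum_{j+k=n}\big((G+G')v_j\big)*v_k+r_n\qquad(n<N).$$

*Then $\sum_{n\le N}z^{-2n-1}v_n(0)\le g_z(0)+C\varepsilon$, uniformly in $N$.*

*Proof.* The operator $\mathcal Lf=G(g*g*f)$ preserves nonnegativity of both $f$ and $\hat f$. By Eq. (IV.1), $\widehat{\mathcal L\phi}\le q\hat\phi$ with $q=1-1/\hat\phi(0)<1$. For $f\ge0$ we have $|\hat f|\le\|f\|_1\hat\phi$, and therefore

$$\|\mathcal L^kf\|_1=\widehat{\mathcal L^kf}(0)\le q^k\hat\phi(0)\|f\|_1 .$$

So $\mathcal L'f=g*g*(Gf)$ also has spectral radius below one on $\ell^1$. Thus $(1-\mathcal L')^{-1}$ is bounded and preserves nonnegativity.

Put $r=\sum_{n<N}z^{-2n-2}r_n$. For $h=g+f$, the equation $zh=\delta+((G+G')h)*h+r$ is equivalent to

$$f=(1-\mathcal L')^{-1}\Big(g*\big[(Gf)*f+(G'h)*h+r\big]\Big).$$

For small $\varepsilon$, the right side is a contraction of $\{f\ge0:\|f\|_1\le C\varepsilon\}$. This gives a solution $h$ with $h(0)\le g(0)+C\varepsilon$. By induction, all partial sums of $\sum_n z^{-2n-1}v_n$ are at most $h$. ∎

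### B. Regular edges

From now on in this section, $t>0$ is the value from Section III. The next argument adapts the boundedness proof of Ref. [24] to an unbounded profile.

**Lemma 5.** *If (D$_2$) holds, the edge is regular.*

*Proof.* Since $G_t$ is positive definite, $\widehat{Gf}\ge tf(0)$ whenever $\hat f\ge0$. Equation (IV.1) then gives $\hat\phi\ge t\|g\|_2^2\min\hat\phi$. Hence $\|g\|_2^2\le1/t$ for all $z>\Sigma$.

By (D$_2$),

$$\sum_xG(x,y)(1-\cos px)\le C\min\big(|p|,(1+|y|)^{-1}\big).$$

The squares of these bounds sum over $y$ to at most $C|p|$. Equation (II.3) and the Cauchy–Schwarz inequality yield $1/\hat g(p)-1/\hat g(0)\le C|p|^{1/2}$. Therefore

$$\frac1t\ge\int_{-\pi}^{\pi}\frac{dp}{2\pi}\,\big(\hat g(0)^{-1}+C|p|^{1/2}\big)^{-2}.$$

The right side diverges as $\hat g(0)\to\infty$, so $\hat g(0)$ is bounded. ∎

For $\omega>\Sigma_t$ define

$$\zeta(\omega)=\omega+t\int\frac{d\mu^t(\lambda)}{\omega-\lambda}.$$

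**Lemma 6.** *If the edge is regular, there is $\omega_*>\Sigma_t$ with $\zeta(\omega_*)=\Sigma$ and $\zeta'(\omega_*)=0$. The measure $\mu$ has a square-root edge as in Theorem 2, with $\gamma^3=2/(t^2\zeta''(\omega_*))$.*

*Proof.* The function $\omega(z)=z-tg_z(0)$ is increasing. Let $\omega_*$ be its limit as $z\downarrow\Sigma$. We first show that $\omega_*>\Sigma_t$.

Put $f=g*g*\phi$. Then $0\le f(y)\le f(0)$ and $\|f\|_1=\hat g(0)^2\|\phi\|_1$. By Eq. (IV.1), for every $R$,

$$\|\phi\|_1\le1+(2R+1)\chi f(0)+\hat g(0)^2\|\phi\|_1\sup_{|y|>R}\sum_xG(x,y).$$

Since $\hat g(0)$ is bounded, a large fixed $R$ gives $\|\phi\|_1\le C(1+f(0))$, uniformly in $z>\Sigma$. Thus $\psi=\phi/(1+tf(0))$ is uniformly bounded in $\ell^1$. It satisfies $G_t(g*g*\psi)=\psi-\delta$.

For $h=g+\varepsilon\,g*g*\psi$ we obtain

$$1/\hat h+\widehat{G_th}\le\omega(z)-\varepsilon+\varepsilon^2\hat g\hat\psi^2\le\omega(z)-\varepsilon+C\varepsilon^2 .$$

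Fix a small $\varepsilon$, apply Eq. (II.4) to $G_t$, and let $z\downarrow\Sigma$. This gives $\Sigma_t<\omega_*$.

Next, $g_z$ solves the Dyson equation of $G_t$ at the point $\omega(z)$. For large $z$ the small solution of that equation is unique, so $\zeta(\omega(z))=z$. The identity extends analytically to all $z>\Sigma$. Hence $\zeta(\omega_*)=\Sigma$.

If $\zeta'(\omega_*)\ne0$, the Stieltjes transform $g_z(0)=(z-\omega(z))/t$ would extend as a real analytic function across $\Sigma$. This contradicts $\Sigma\in\operatorname{supp}\mu$. So $\zeta'(\omega_*)=0$. Since $\zeta''(\omega_*)>0$, inverting $\zeta$ near $\omega_*$ gives

$$\pi\rho(\Sigma-s)\sim t^{-1}\sqrt{2s/\zeta''(\omega_*)}.\qquad ∎$$

### C. Condensed edges

*Proof of Theorem 3.* Here $\widehat{Gg}(p)=\int S(p,p')\hat g(p')\,dp'/2\pi$. By Eq. (II.3), $\hat g$ is nonincreasing in $|p|$. For $0<p\le\pi$,

$$\frac1{\hat g(p)}\ge\int_{-p}^{p}\big[S(0,p')-S(p,p')\big]\hat g(p')\frac{dp'}{2\pi}\ge\hat g(p)\,\frac{p^\eta}{\pi}\Big(\frac{c_-}{\eta}-c_+\Big).$$

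Thus $\hat g(p)^2\le\pi/(5c_+|p|^\eta)$ for all $z>\Sigma$.

Let $F$ be the operator on $L^2[-\pi,\pi]$ with kernel $\hat g(p)S(p,p')\hat g(p')/2\pi$. This kernel is at most

$$\tfrac1{10}\,|pp'|^{-\eta/2}(p^2+p'^2)^{(\eta-1)/2}.$$

The Schur test with weight $|p|^{-1/2}$, together with $\eta\le1/6$, gives

$$\|F\|\le\frac1{10}\int_{\mathbb R}|s|^{-(1+\eta)/2}(1+s^2)^{(\eta-1)/2}ds\le\frac{8}{10(1-\eta)}\le0.96 .$$

By Eq. (IV.1), $\hat g\hat\phi=(1-F)^{-1}\hat g$. Consequently

$$\int\frac{d\mu(\lambda)}{(z-\lambda)^2}=\int\hat g^{\,2}\hat\phi\,\frac{dp}{2\pi}\le25\int\hat g^{\,2}\frac{dp}{2\pi}\le C .$$

Now let $z\downarrow\Sigma$. A square-root edge would make the integral diverge, so by Lemma 6 the edge is condensed. ∎

Edges that lose their square root through concentration on a few modes are known for Wigner matrices with a diagonal deformation [25]. Here the effect is produced by the correlations themselves.

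## V. Moment Method

Assume (D$_\alpha$) with $1<\alpha\le2$, and put

$$\varepsilon_L=L^{1-\alpha}\log L,\qquad N=\lceil\log^2L\rceil .$$

Then $\sum_{|x|,|y|<L}G(x,y)\le CL\varepsilon_L$. The next statement covers both $A=M$, with $t=0$, and the matrix $A$ of Eq. (III.1).

**Proposition 7.** *For every $z>\Sigma_t$, we have $\mathbb P(\|A\|>z)\to0$ and*

$$\mathbb E\sum_{n\le2N}z^{-n}\Big|\frac1L\operatorname{Tr}A^n-\int\lambda^nd\mu^t\Big|\le C\varepsilon_L. \tag{V.1}$$

*Proof.* We drop the index $t$ and fix $b\in(\Sigma,z)$. Let $X$ be the matrix (II.1) built from the Gaussian field with covariance $G$. By Lemma 2(a),

$$\mathbb E\operatorname{Tr}A^{2n}\le\mathbb E\operatorname{Tr}X^{2n}. \tag{V.2}$$

The covariance operator of $X$ has norm at most $C\varepsilon_L$.

For a matrix $B$, put $\bar B(y)=L^{-1}\sum_{j-k=y}B_{jk}$. The map $\mathcal S[B]=\mathbb E[XBX]$ is the sum of two parts,

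$$\mathcal S_1[B]_{il}=(G\bar B)(i-l),\qquad \mathcal S_2[B]_{il}=\frac1L\sum_{j,k}G(i-k,j-l)B_{jk}.$$

The matrix $\mathcal S_2[B]$ is a weighted sum of shifted copies of $B^{\mathsf T}$, so $\|\mathcal S_2[B]\|\le C\varepsilon_L\|B\|$.

**Step 1: the norm.** We use the moment bound of Bandeira, Boedihardjo and van Handel [26]. For a centered self-adjoint Gaussian matrix it gives

$$\big(L^{-1}\mathbb E\operatorname{Tr}X^{2n}\big)^{1/2n}\le\|X_{\rm free}\|+2n^{3/4}\big(\|\operatorname{Cov}X\|\,\|\mathbb EX^2\|\big)^{1/4},$$

where, by Lehner's formula [27],

$$\|X_{\rm free}\|=\inf_{Y>0}\lambda_{\max}\big(Y^{-1}+\mathcal S[Y]\big).$$

Choose $Y_{il}=g_{b'}(i-l)$ with $\Sigma<b'<b$. The inverse of a compression of a positive operator is at most the compression of its inverse. So $Y^{-1}$ is at most the Toeplitz matrix with symbol $1/\hat g_{b'}$. Also $\bar Y\to g_{b'}$ in $\ell^1$. Equation (II.3) therefore gives $\|X_{\rm free}\|\le b'+o(1)$.

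Taking $n=2N$, we get $\mathbb E\operatorname{Tr}X^{4N}\le b^{4N}$ for large $L$. With Eq. (V.2), this yields

$$\mathbb E\|X\|^n\le b^n,\qquad\mathbb E\|A\|^n\le b^n\qquad(n\le4N). \tag{V.3}$$

Markov's inequality proves the first assertion.

**Step 2: variances.** We have $\partial\operatorname{Tr}A^n/\partial a_{xy}=n\sqrt{2/L}\,(A^{n-1})_{xy}$. Lemma 2(b) and Eq. (V.3) give, for $n\le2N$,

$$\operatorname{Var}\big(L^{-1}\operatorname{Tr}A^n\big)\le Cn^2b^{2n}\varepsilon_L/L\le Cn^2b^{2n}\varepsilon_L^2 .$$

Odd moments have mean zero. It remains to control $\Delta_n=L^{-1}\mathbb E\operatorname{Tr}A^{2n}-u_n(0)$ for $n\le N$.

**Step 3: upper bound.** Gaussian integration by parts gives

$$\mathbb EX^{2n+2}=\sum_{j+k=2n}\mathcal S_1[\mathbb EX^j]\,\mathbb EX^k+\mathcal E_n,$$

$$\mathcal E_n=\sum_{j+k=2n}\mathbb E\Big[\big(\mathcal S_1[X^j-\mathbb EX^j]+\mathcal S_2[X^j]\big)X^k\Big].$$

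By Wick's formula, all these matrices have nonnegative entries. The sequences $v_n=\overline{\mathbb EX^{2n}}$ and $r_n=\bar{\mathcal E}_n$ thus satisfy the recursive inequality of Lemma 4 with $G'=0$. Moreover $\|r_n\|_1=\langle\mathbf e,\mathcal E_n\mathbf e\rangle$, where $\mathbf e$ is the constant unit vector.

Each $\mathcal S_2$ term contributes at most $C\varepsilon_Lb^{2n}$. Each $\mathcal S_1$ term equals

$$\sum_{|x|<L}\operatorname{Cov}\Big(\big(G\overline{X^j}\big)(x),\ \langle\mathbf e,T_xX^k\mathbf e\rangle\Big),$$

where $T_x$ is the truncated shift by $x$. The first argument has the form $\operatorname{Tr}(B_xX^j)$, with

$$\|B_x\|_{\rm HS}^2\le L^{-1}\sum_yG(x,y)^2\le\frac{C}{L(1+|x|)} .$$

By the Gaussian Poincaré inequality and Eq. (V.3), the two arguments have standard deviations at most

$$Cjb^j\Big(\frac{\varepsilon_L}{L(1+|x|)}\Big)^{1/2}\qquad\text{and}\qquad Ckb^k\varepsilon_L^{1/2}.$$

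Summing over $x$ and $j$ gives $\|r_n\|_1\le C(n+1)^3\varepsilon_Lb^{2n}$. Lemma 4 and Eq. (V.2) now imply

$$\sum_{n\le N}z^{-2n}\Delta_n\le C\varepsilon_L+C(\Sigma/z)^{2N}\le C\varepsilon_L. \tag{V.4}$$

**Step 4: lower bound.** Expand the trace over closed index sequences $i=(i_1,\dots,i_{2n})$, with $i_{2n+1}=i_1$. Let $\pi$ be a non-crossing pairing of the $2n$ steps. For each pair $(k,l)\in\pi$, identify position $k$ with $l+1$ and position $k+1$ with $l$. This divides the positions into $n+1$ classes, the vertices of a plane tree. Define

$$w_\pi(i)=\prod_{(k,l)\in\pi}G(i_k-i_{l+1},\,i_{k+1}-i_l),$$

$$D_\pi(i)=\sum_{(k,l)\in\pi}\big(|i_k-i_{l+1}|+|i_{k+1}-i_l|\big).$$

Both depend only on the *shape* of $i$, meaning $i$ modulo a separate translation of each class. Decomposing the tree at its root reproduces Eq. (II.2). So the sum of $w_\pi$ over pairings and shapes is $u_n(0)$.

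Call $i$ *$\pi$-separated* if indices in distinct classes differ by more than $D_\pi(i)$. Each class has diameter at most $D_\pi(i)$. The classes of a separated sequence are thus obtained by cutting its set of values at the $n$ largest gaps. Hence $i$ is $\pi$-separated for at most one $\pi$.

For such an $i$, distinct pairs of $\pi$ involve disjoint sets of lattice sites. Expand $\prod_k(a_{i_ki_{k+1}}+a_{i_{k+1}i_k})$, and keep the $2^n$ terms in which each pair contributes $a_{i_ki_{k+1}}a_{i_{l+1}i_l}$ or its transpose. By Lemma 2(c), each has expectation at least $w_\pi(i)$. All omitted terms have nonnegative expectation.

A given shape has at least $L^{n+1}\big(1-Cn^2(D_\pi+1)/L\big)$ separated placements in $\{1,\dots,L\}$. Therefore

$$\Delta_n\ge-\frac{Cn^2}{L}\sum_{\pi,\ \rm shapes}w_\pi\big(1+\min(D_\pi,L)\big).$$

To bound this sum, put

$$G'(x,y)=\frac{c}{L\varepsilon_L}\,G(x,y)\min(|x|+|y|,L).$$

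By (D$_\alpha$), $\sup_y\sum_xG'(x,y)\le Cc$. For small $c$, Lemma 4 at the point $b$ shows that the tree sum of order $n$ for $G+G'$ is at most $Cb^{2n}$. Its terms linear in $G'$ are at least $c(L\varepsilon_L)^{-1}\sum w_\pi\min(D_\pi,L)$. We conclude that

$$\Delta_n\ge-Cn^2\varepsilon_Lb^{2n}.$$

Together with Eq. (V.4), this gives $\sum_{n\le N}z^{-2n}|\Delta_n|\le C\varepsilon_L$. Step 2 completes the proof of Eq. (V.1). ∎

*Proof of Theorem 1.* (a) Apply Proposition 7 with $A=M$. All moments converge in probability to those of the compactly supported measure $\mu$. This gives convergence of the spectral distribution, and $\lambda_1\ge\Sigma-o(1)$. The norm bound gives the reverse inequality, and Lemma 3 gives the remaining claims.

(b) Let $f$ be the normalized indicator of $\{1,\dots,R\}$, and put $P=\|Mf\|^2\le2R$. This is a polynomial in the spins with nonnegative coefficients, and

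$$\mathbb EP\ge\chi_R:=\sum_{|x|<R}(1-|x|/R)\,G(x,0).$$

Its gradient has squared norm at most $8P/L$, and is supported on $R$ rows and $R$ columns. We have $G(x,y)\le G(x,0)$, and $G(x,0)\to0$ for $\beta\le\beta_c$ [18,20]. Lemma 2(b) thus gives

$$\operatorname{Var}P\le CR^2L^{-1}\sum_{|x|<L}G(x,0)\to0.$$

Hence $\|M\|^2\ge\chi_R-o(1)$ in probability, and $\chi_R\to\infty$ as $R\to\infty$. ∎

## VI. Edge Fluctuations

We use the following special case of the edge universality theorem of Ref. [9].

> Let $A$ be a deterministic real symmetric $L\times L$ matrix of bounded norm. Let $W$ be real symmetric and centered, with entries independent up to symmetry, such that the $\sqrt L\,W_{xy}$ are bounded and have variances bounded below. Let $\mathcal R(z)$, for $\operatorname{Im}z>0$, be the solution with negative imaginary part of
> $$\mathcal R^{-1}=z-A-\mathbb E[W\mathcal RW].$$
> Suppose that the measure with Stieltjes transform $L^{-1}\operatorname{Tr}\mathcal R$ has rightmost edge $E_L$, with density asymptotic to $\pi^{-1}\gamma_L^{3/2}\sqrt{E_L-x}$ there. Suppose also that $\|\mathcal R(z)\|$ is bounded, uniformly in $L$, in a neighborhood of $E_L$ of fixed size. Then $\big(\gamma_LL^{2/3}(\lambda_j(A+W)-E_L)\big)_{j\le k}$ converges in law to the GOE edge limit.

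*Proof of Theorem 2.* Condition (D$_2$) holds in all the stated cases. By Lemma 5 the edge is regular, and Lemma 6 provides $\gamma$ and $\omega_*>\Sigma_t$. Fix $\Sigma_t<b<b'<\omega_*$, and write $M=A+W$ as in Eq. (III.1). By Proposition 7, $\|A\|\le b$ with probability tending to one. We work on this event and condition on $\tau$.

The variances of $W$ give $\mathbb E[WBW]=tL^{-1}(\operatorname{Tr}B+B^{\mathsf T})$. Let $\varphi_L$ be the Stieltjes transform of the semicircle law of variance $t/L$. Direct substitution shows that the solution is

$$\mathcal R(z)=\varphi_L(\omega-A),\qquad\text{where}\quad z=\zeta_L(\omega):=\omega+\frac tL\operatorname{Tr}\varphi_L(\omega-A)$$

and $\operatorname{Im}\omega>0$. The associated measure is thus the free convolution of a semicircle of variance $t$ with a measure supported in $[-b-o(1),b+o(1)]$.

For $|\omega|\ge b'$ we have $\varphi_L(\omega-A)=(\omega-A)^{-1}+O(1/L)$. Expand the resolvent in powers of $A/\omega$. The terms beyond order $2N$ are $o(1/L)$, and Eq. (V.1) with $\alpha=2$ controls the others. Hence

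$$\sup_{|\omega|\ge b'}|\zeta_L(\omega)-\zeta(\omega)|=O\Big(\frac{\log L}{L}\Big)\quad\text{in probability}. \tag{VI.1}$$

The function $\zeta$ has a nondegenerate minimum at $\omega_*$. By Eq. (VI.1) and Cauchy's estimates, $\zeta_L$ has a nondegenerate minimum at some $\omega_L\to\omega_*$, with $\zeta_L''(\omega_L)\to\zeta''(\omega_*)$. By Biane's description of the free convolution [28], the rightmost edge is $E_L=\zeta_L(\omega_L)$. It is a square-root edge with

$$\gamma_L^3=\frac{2}{t^2\zeta_L''(\omega_L)}\to\gamma^3.$$

For $z$ in a small fixed neighborhood of $E_L$, local inversion of $\zeta_L$ keeps $\omega$ close to $\omega_*$. So $\omega$ stays away from the spectrum of $A$, and $\mathcal R(z)$ is bounded.

Finally, $E_L$ and $\Sigma$ are the minima of $\zeta_L$ and $\zeta$ on $[b',\infty)$. Equation (VI.1) gives $L^{2/3}(E_L-\Sigma)\to0$ in probability.

Every subsequence has a further subsequence along which these statements hold almost surely, after placing the fields $\tau$ on one probability space. The quoted theorem then gives the GOE edge limit conditionally on $\tau$, with center $\Sigma$ and scale $\gamma$. Averaging over $\tau$ finishes the proof. ∎

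## VII. Outlook

The edge of the critical Ising ensemble depends on the dimension in a way that the finiteness of its moments does not reveal.

| Dimension | Edge at $T_c$ | Status |
|---|---|---|
| $d=2$ | the norm diverges | proved, since $G\asymp r^{-1/4}$ |
| $d=3$ | finite and condensed | conditional on the hypotheses of Theorem 3 |
| $d\ge4$ | finite, with Tracy–Widom fluctuations | proved |

We have not determined the fluctuations at a condensed edge. It is natural to expect that the lowest momentum modes govern them, and hence that they carry the law of the critical field itself.

The ordered phase and the spin-glass overlap matrices of Ref. [4] also remain open. Lemma 1 holds at every temperature, so the hidden Wigner matrix persists below $T_c$. What is missing there is a replacement for the inequalities of Lemma 2, which apply to uncentered moments of a ferromagnet.

## References

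[1] C. A. Tracy and H. Widom, Commun. Math. Phys. **177**, 727 (1996).

[2] Y. Önder, A. A. Saberi, and R. Moessner, *Random Matrix Spectra from Boltzmann-Weighted Lattice Ensembles*, arXiv:2605.21254.

[3] A. A. Saberi, S. Saber, and R. Moessner, Phys. Rev. B **110**, L180102 (2024).

[4] Y. Önder, A. A. Saberi, and R. Moessner, Phys. Rev. Lett. **136**, 087103 (2026).

[5] G. W. Anderson and O. Zeitouni, Commun. Pure Appl. Math. **61**, 1118 (2008).

[6] M. Banna, F. Merlevède, and M. Peligrad, Stochastic Process. Appl. **125**, 2700 (2015).

[7] A. Chakrabarty, R. S. Hazra, and D. Sarkar, Random Matrices Theory Appl. **5**, 1650008 (2016).

[8] A. A. Saberi and R. Moessner, *Long-Range Correlated Random Matrices*, arXiv:2604.22447.

[9] J. Alt, L. Erdős, T. Krüger, and D. Schröder, *Correlated random matrices: band rigidity and edge universality*, Ann. Probab. **48**, 963 (2020).

[10] L. Erdős, T. Krüger, and D. Schröder, Forum Math. Sigma **7**, e8 (2019).

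[11] L. Erdős, J. Henheik, and V. Riabov, *Cusp universality for correlated random matrices*, arXiv:2410.06813.

[12] A. Adhikari and Z. Che, *Edge universality of correlated Gaussians*, Electron. J. Probab. **24** (2019).

[13] L. Erdős, S. Péché, J. A. Ramírez, B. Schlein, and H.-T. Yau, Commun. Pure Appl. Math. **63**, 895 (2010).

[14] R. Kotecký and D. Preiss, Commun. Math. Phys. **103**, 491 (1986); R. L. Dobrushin, Amer. Math. Soc. Transl. Ser. 2 **177**, 59 (1996).

[15] J. O. Lee and K. Schnelli, Rev. Math. Phys. **27**, 1550018 (2015); A. Knowles and J. Yin, Probab. Theory Relat. Fields **169**, 257 (2017).

[16] C. M. Newman, Z. Wahrsch. Verw. Gebiete **33**, 75 (1975).

[17] M. Aizenman, D. J. Barsky, and R. Fernández, J. Stat. Phys. **47**, 343 (1987).

[18] J. Fröhlich, B. Simon, and T. Spencer, Commun. Math. Phys. **50**, 79 (1976); A. Messager and S. Miracle-Solé, J. Stat. Phys. **17**, 245 (1977).

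[19] R. Speicher, Mem. Amer. Math. Soc. **132**, no. 627 (1998).

[20] T. T. Wu, B. M. McCoy, C. A. Tracy, and E. Barouch, Phys. Rev. B **13**, 316 (1976); H. Duminil-Copin and I. Manolescu, Forum Math. Pi **10**, e23 (2022).

[21] M. Aizenman and H. Duminil-Copin, Ann. of Math. **194**, 163 (2021).

[22] F. Kos, D. Poland, D. Simmons-Duffin, and A. Vichi, J. High Energy Phys. **08**, 036 (2016).

[23] M. Aizenman, Commun. Math. Phys. **86**, 1 (1982).

[24] O. Ajanki, L. Erdős, and T. Krüger, Mem. Amer. Math. Soc. **261**, no. 1261 (2019).

[25] J. O. Lee and K. Schnelli, Probab. Theory Relat. Fields **164**, 165 (2016).

[26] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, *Matrix concentration inequalities and free probability*, Invent. Math. **234**, 419 (2023).

[27] F. Lehner, Amer. J. Math. **121**, 453 (1999).

[28] P. Biane, Indiana Univ. Math. J. **46**, 705 (1997).
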